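# Certifying Calibrated Subset Selection via a Volume Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiring, trial recruitment and search all begin by cutting a large pool down to a shortlist. Wang, Joachims and Gomez Rodriguez proved that their Calibrated Subset Selection (CSS) algorithm does this with a distribution-free guarantee: with high probability, its shortlists hold enough qualified candidates in expectation and are nearly optimal. Their proof rests on the Dvoretzky–Kiefer–Wolfowitz–Massart inequality with its sharp constant. In this paper, we give a short, self-contained proof of the whole guarantee, including that inequality. We compare the volumes of two nested cubes, and we give a formula for the side of the larger cube that reduces the comparison to Hoeffding's lemma at a single point. No martingale theory, saddle-point argument or relative entropy is needed. No assumption is added, no constant is lost, and one error term of the original guarantee disappears.

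## 1 Introduction

When careful evaluation of a candidate is expensive, a classifier is often used to decide who is evaluated at all. The decision maker then wants a short list that still contains enough qualified candidates, even if the scores are unreliable. Wang, Joachims and Gomez Rodriguez [1] showed that a labeled calibration sample suffices for this. Their algorithm, CSS, picks the highest score threshold at which a lower confidence bound on the expected number of qualified candidates meets the target.

The algorithm is elementary, but its analysis imports a substantial theorem. To control all thresholds at once, it uses the Dvoretzky–Kiefer–Wolfowitz–Massart (DKWM) inequality [2, 3]. A proof that cites this inequality leaves the main difficulty untouched, so we prove everything from calculus and basic probability.

**Our Contributions.** We first prove the sharp uniform calibration bound in two short steps: a one-variable inequality with an explicit parameter (Lemma 1) and a comparison of volumes (Proposition 2). Then, we obtain the optimality of threshold rules from one pointwise inequality (Proposition 4). Together, these give the main result of [1] at full strength (Theorem 5), with the term $m/n$ removed from its optimality gap. Finally, we show that a reader who needs only the guarantees for the selected threshold can replace the uniform bound by Hoeffding's inequality at two points.

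**Further Related Work.** Our argument draws on earlier proofs of the DKWM inequality and on distribution-free risk control.

Massart's proof of the sharp constant [3] is long and technical. The closest argument to ours that we know is the much shorter one of Reeve [4], which also yields a stronger, local inequality. For the counting function $N$ of a uniform sample, Reeve shows that $(1+\lambda)^{-n}(1+\lambda/u)^{N(u)}$ is a reverse martingale. This weight is his, and our volume comparison is an elementary form of the maximal inequality for it. He also uses a concavity property akin to the convexity in Lemma 1. The main difference is the choice of $\lambda$, which is the technical part of his proof.

| Step | Reeve [4] | This paper |
|---|---|---|
| Controlling all thresholds | Reverse martingale, Doob's inequality, limit of dyadic grids | Finitely many disjoint subsets of a cube |
| Choosing $\lambda$ | Saddle point, from an implicit function lemma and a fixed-point argument | A closed formula |
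| Reaching the exponent $2\epsilon^2$ | Relative entropy and a Pinsker-type inequality | Hoeffding's lemma [6], proved in two lines |

More recently, Le Boudec [5] gave a proof of the DKWM inequality that he describes as simpler and less technical than the earlier ones. We have seen only part of its abstract. We therefore cannot compare the two arguments step by step or rule out overlap.

Our other ingredients are known. Splitting by the last boundary crossing is a classical route to the exact formula of Smirnov [7] and of Birnbaum and Tingey [8]. Proposition 4 uses the Neyman–Pearson argument [9]. That monotonicity lets a pointwise bound replace a uniform one is an idea we take from Bates et al. [10]; Wang and Joachims [11] applied it to candidate generation in recommender systems.

## 2 Problem Formulation

We work in the setting of [1]. A candidate has features $X$ and a label $Y\in\{0,1\}$, where $Y=1$ means qualified. A pool consists of $m$ independent candidates $(X_i,Y_i)$ from an arbitrary distribution $P$. A classifier $f$ assigns scores in $[0,1]$.

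A policy $\pi\in\Pi_f$ sees the scores of the pool and makes decisions $S_1,\dots,S_m\in\{0,1\}$, possibly using independent randomness. Its quality and its size are
$$
Q(\pi)=\mathbb E\Big[\sum_{i\in[m]}S_iY_i\Big],\qquad L(\pi)=\mathbb E\Big[\sum_{i\in[m]}S_i\Big].
$$
Given a target $k>0$, the aim is to minimize $L(\pi)$ subject to $Q(\pi)\ge k$. We call the target *feasible* if $m\Pr(Y=1)\ge k$.

For $t\in[0,1]$, the threshold rule $\pi_t$ sets $S_i=\mathbb I\{f(X_i)\ge t\}$. Thus
$$
L(\pi_t)=m\Pr(f(X)\ge t),\qquad Q(\pi_t)=m\delta_t,\qquad\text{where }\ \delta_t=\mathbb E\big[Y\,\mathbb I\{f(X)\ge t\}\big].
$$
Both quantities are nonincreasing in $t$. We call $f$ *nonatomic* if the law of $f(X)$ has no atoms. In that case both quantities are continuous and vanish at $t=1$. We call $f$ *monotone* if $\mu(a)=\Pr(Y=1\mid f(X)=a)$ is nondecreasing on the range of $f$.

CSS receives a level $\alpha\in(0,1)$ and $n$ independent calibration examples $(X_i^c,Y_i^c)$ from $P$. If $f$ was trained on separate data, we condition on those data. The algorithm computes
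$$
\hat\delta_t=\frac1n\sum_{i\in[n]}Y_i^c\,\mathbb I\{f(X_i^c)\ge t\},\qquad
\epsilon=\sqrt{\frac{\ln(2/\alpha)}{2n}},\qquad
\mathcal T=\Big\{t\in[0,1]:\hat\delta_t\ge \frac km+\epsilon\Big\},
$$
and uses the threshold $\hat t=\sup\mathcal T$. If $\mathcal T$ is empty, no threshold is certified, and we set $\hat t=0$. The quantities $Q(\pi_{\hat t})$ and $L(\pi_{\hat t})$ are averages over a fresh pool, with the calibration data held fixed.

## 3 Calibration with Uniform Guarantees

Think of $n$ uniform random variables as one point of the cube $[0,1]^n$, and enlarge the cube to $[-\lambda,1]^n$. If a set allows exactly $j$ coordinates to range freely below $u$ and keeps the others above $u$, its volume grows by the factor $(1+\lambda/u)^j$. The cube itself grows only by $(1+\lambda)^n$, so disjoint sets that grow much faster must have had small total volume.

A calibration error of $\epsilon$ at $u$ corresponds to $j=n(u+\epsilon)$. The following lemma shows that one choice of $\lambda$ makes all such sets grow fast enough.¹

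**Lemma 1.** *Let $\epsilon>0$, $\phi(s)=s/(e^s-1)$ and $\lambda=-\epsilon/\phi'(4\epsilon)$. Then $\lambda>0$ and*
$$
(1+\lambda/u)^{u+\epsilon}\ \ge\ (1+\lambda)\,e^{2\epsilon^2}\qquad\text{for all }u>0.
$$

The formula for $\lambda$ places the minimum of the left side at $\ln(1+\lambda/u)=4\epsilon$, which is the exponential parameter in the usual proof of Hoeffding's inequality. This is why controlling all $u$ costs no more than Hoeffding's bound for a single $u$. More precisely, we obtain the one-sided DKWM inequality for every $\epsilon>0$.

**Proposition 2.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $N(u)=\#\{i:U_i\le u\}$. For every $\epsilon>0$,*
$$
\Pr\big(N(u)>n(u+\epsilon)\text{ for some }u\in[0,1]\big)\le e^{-2n\epsilon^2}.
$$

The quantile transform carries this bound over to the calibration data. From here on, $\epsilon$ has the value fixed in Section 2.

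**Corollary 3.** *For any $P$ and $f$, with probability at least $1-\alpha$, we have $|\hat\delta_t-\delta_t|\le\epsilon$ for all $t\in[0,1]$.*

¹ Appendix A contains the complete proofs.

## 4 Screening with Marginal Guarantees

**Optimality of Threshold Rules.** To compare CSS with an arbitrary policy, we replace that policy by a threshold rule of the same size.

**Proposition 4.** *Let $f$ be monotone and nonatomic. For every $\pi\in\Pi_f$, there is a $t\in[0,1]$ with $L(\pi_t)=L(\pi)$ and $Q(\pi_t)\ge Q(\pi)$. If the target is feasible, then $t^\star=\max\{t:m\delta_t\ge k\}$ satisfies $Q(\pi_{t^\star})=k$, and $\pi_{t^\star}$ minimizes $L$ over all $\pi\in\Pi_f$ with $Q(\pi)\ge k$.*

**The Guarantee for CSS.** In [1, Section 4], the main result is spread over several statements: the uniform calibration bound, the resulting lower bound on quality, the characterization of $\hat t$, and the gap to the optimal policy. The next theorem contains all of them.

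**Theorem 5.** *Let $P$ and $f$ be arbitrary. Whenever $\mathcal T\neq\emptyset$, the threshold $\hat t$ belongs to $\mathcal T$ and minimizes $L(\pi_t)$ over $\mathcal T$. Moreover, with probability at least $1-\alpha$, the following hold together.*

*(i) For all $t\in[0,1]$, we have $|\hat\delta_t-\delta_t|\le\epsilon$ and $Q(\pi_t)\ge m(\hat\delta_t-\epsilon)$.*

*(ii) If the target is feasible, then $Q(\pi_{\hat t})\ge k$. Otherwise, $\mathcal T=\emptyset$.*

*(iii) If $f$ is nonatomic, then $Q(\pi_{\hat t})\le k+2m\epsilon$.*

*(iv) If $f$ is monotone and nonatomic and the target is feasible, then*
$$
Q(\pi_{\hat t})-Q(\pi_{t^\star})\le m\sqrt{2\ln(2/\alpha)/n},
$$
*and $L(\pi_{\hat t})\le L(\pi)$ for every $\pi\in\Pi_f$ with $Q(\pi)\ge k+2m\epsilon$.*

The gap proved in [1] is the one in (iv) plus $m/n$. The last assertion of (iv) expresses near-optimality directly in terms of size.

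Only part (i) concerns all thresholds at once. For nonatomic classifiers, which [1] assumes when developing CSS, Appendix A.6 proves parts (ii)–(iv) with the same probability from two pointwise bounds.

## 5 Conclusions

We have proved the guarantee for CSS, including its sharp uniform calibration bound, from the convexity of $s/(e^s-1)$, Hoeffding's lemma and a comparison of two cubes. The per-pool and diversity guarantees of [1] are obtained there from the quality guarantee by Bernstein's inequality and union bounds, and those deductions are unchanged. The volume comparison relies on independent, identically distributed calibration examples. It would be interesting to find an equally short argument for examples drawn from several populations.

## A Proofs

### A.1 Proof of Lemma 1

We use Hoeffding's lemma in the form
$$
\ln\big(1+u(e^s-1)\big)\le us+s^2/8\qquad(u,s\ge0).\tag{1}
$$
It holds because the left side, as a function $g(s)$, satisfies $g(0)=0$, $g'(0)=u$ and $g''=g'(1-g')\le1/4$. This argument does not require $u\le1$.

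For $s>0$, the inequalities $e^{-s}>1-s$ and $\tanh(s/2)<s/2$ give
$$
\phi'(s)=-\frac{e^s(e^{-s}-1+s)}{(e^s-1)^2}<0,\qquad
\phi''(s)=\frac{e^s(e^s+1)\big(s-2\tanh(s/2)\big)}{(e^s-1)^3}>0.
$$
In particular, $\lambda>0$. Substitute $s=\ln(1+\lambda/u)$, so that $\lambda=u(e^s-1)$ and
$$
(u+\epsilon)\ln(1+\lambda/u)=us+\epsilon s=\lambda\phi(s)+\epsilon s.
$$
This is a convex function of $s>0$, and by the choice of $\lambda$ its derivative vanishes at $s=4\epsilon$. Hence its minimum is attained there. At that point, (1) gives
$$
us+\epsilon s\ \ge\ \ln(1+\lambda)-s^2/8+\epsilon s\ =\ \ln(1+\lambda)+2\epsilon^2.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

Define $N(u)=\#\{i:z_i\le u\}$ for every point $z\in(-\infty,1]^n$. Let $j$ range over the integers with $n\epsilon<j\le n$, and put $u_j=j/n-\epsilon\in(0,1)$. Let $A_j$ be the set of points for which $j$ is the largest index with $N(u_j)\ge j$.

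The sets $A_j$ are disjoint. They also cover the event in the proposition: if $N(u)>n(u+\epsilon)$ for some $u\ge0$, then $j=N(u)$ is an index with $u_j>u$, and so $N(u_j)\ge j$.

A point of $A_j$ has exactly $j$ coordinates in $(-\infty,u_j]$, since otherwise $j<n$ and $N(u_{j+1})\ge N(u_j)\ge j+1$. Moving these coordinates within $(-\infty,u_j]$ changes no $N(u_l)$ with $l\ge j$, so the point stays in $A_j$. Thus, split according to which $j$ coordinates these are, $A_j$ is a finite disjoint union of products $(-\infty,u_j]^j\times B$ with $B\subseteq(u_j,1]^{n-j}$, up to the order of the coordinates. Hence there is a constant $c_j\ge0$ such that
$$
\operatorname{vol}\big(A_j\cap[-a,1]^n\big)=c_j(u_j+a)^j\qquad\text{for all }a\ge0.
$$

Take $\lambda$ from Lemma 1. Since $j=n(u_j+\epsilon)$, the lemma gives $(1+\lambda/u_j)^j\ge(1+\lambda)^ne^{2n\epsilon^2}$. Measuring the disjoint sets $A_j$ inside the cube $[-\lambda,1]^n$, we get
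$$
(1+\lambda)^n\ \ge\ \sum_jc_j(u_j+\lambda)^j\ \ge\ (1+\lambda)^n\,e^{2n\epsilon^2}\sum_jc_ju_j^{\,j}.
$$
The last sum is the volume of $\bigcup_jA_j\cap[0,1]^n$, that is, the probability that $(U_1,\dots,U_n)\in\bigcup_jA_j$. This probability is therefore at most $e^{-2n\epsilon^2}$. $\blacksquare$

### A.3 Proof of Corollary 3

Let $Z=-f(X)$ if $Y=1$ and $Z=1$ if $Y=0$, and let $F$ be the distribution function of $Z$. For $t\in[0,1]$, we have $Y\,\mathbb I\{f(X)\ge t\}=\mathbb I\{Z\le-t\}$, and so $\delta_t=F(-t)$.

We may realize the $n$ calibration values of $Z$ as $Z_i=\inf\{z:F(z)\ge U_i\}$, with $U_i$ independent and uniform on $(0,1)$. Then $Z_i\le-t$ if and only if $U_i\le\delta_t$. Hence $\hat\delta_t=N(\delta_t)/n$ for all $t$.

If $\hat\delta_t>\delta_t+\epsilon$ for some $t$, the event of Proposition 2 occurs at $u=\delta_t$. If $\hat\delta_t<\delta_t-\epsilon$ for some $t$, it occurs for the uniform sample $(1-U_i)_{i\in[n]}$ at $u=1-\delta_t$. The total probability is at most $2e^{-2n\epsilon^2}=\alpha$. $\blacksquare$

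### A.4 Proof of Proposition 4

Extend $\mu$ to a nondecreasing function on $[0,1]$. Since $L(\pi_t)$ passes continuously from $m$ to $0$, we can choose $t$ with $L(\pi_t)=L(\pi)$. By monotonicity, the decisions $S_i$ of $\pi$ satisfy
$$
\big(\mathbb I\{f(X_i)\ge t\}-S_i\big)\big(\mu(f(X_i))-\mu(t)\big)\ge0.
$$
The candidates are independent and $\pi$ sees only their scores, so $\mathbb E[S_iY_i]=\mathbb E[S_i\,\mu(f(X_i))]$. The same holds for $\pi_t$. Summing over $i$ and taking expectations gives
$$
Q(\pi_t)-Q(\pi)\ \ge\ \mu(t)\big(L(\pi_t)-L(\pi)\big)=0.
$$

If the target is feasible, then $m\delta_0\ge k>0=m\delta_1$. By continuity, $t^\star$ exists and $m\delta_{t^\star}=k$. If $Q(\pi)\ge k$, the threshold $t$ above has $m\delta_t\ge k$. Thus $t\le t^\star$ and $L(\pi)=L(\pi_t)\ge L(\pi_{t^\star})$. $\blacksquare$

### A.5 Proof of Theorem 5

The function $t\mapsto\hat\delta_t$ is nonincreasing and left-continuous, so $\mathcal T$ is either empty or equal to $[0,\hat t\,]$. Since $L(\pi_t)$ is nonincreasing, the first assertion follows. Now assume the event of Corollary 3.

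(i) This is the event itself, together with $Q(\pi_t)=m\delta_t$.

(ii) If $\mathcal T\ne\emptyset$, then $Q(\pi_{\hat t})\ge m(\hat\delta_{\hat t}-\epsilon)\ge k$, and in particular the target is feasible. If $\mathcal T=\emptyset$ and the target is feasible, then $Q(\pi_{\hat t})=m\delta_0\ge k$.

(iii) If $\hat t=1$, then $Q(\pi_{\hat t})=0$. Otherwise, every $t\in(\hat t,1]$ lies outside $\mathcal T$, so $\delta_t\le\hat\delta_t+\epsilon<k/m+2\epsilon$. Let $t\downarrow\hat t$ and use continuity.

(iv) The gap follows from (iii), since $Q(\pi_{t^\star})=k$ and $2\epsilon=\sqrt{2\ln(2/\alpha)/n}$. If $Q(\pi)\ge k+2m\epsilon$, take $t$ from Proposition 4. Then $\hat\delta_t\ge\delta_t-\epsilon\ge k/m+\epsilon$. Hence $t\le\hat t$ and $L(\pi_{\hat t})\le L(\pi_t)=L(\pi)$. $\blacksquare$

### A.6 Direct Proof of Theorem 5(ii)–(iv) for Nonatomic Classifiers

This shortcut follows the idea of [10] and is not needed above. Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. Markov's inequality and (1), with $s=4\epsilon$, give
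$$
\Pr(\hat p\ge p+\epsilon)\le e^{n(s^2/8-s\epsilon)}=\alpha/2.
$$
Taking complements gives the same bound for $\Pr(\hat p\le p-\epsilon)$.

For $q>0$, let $t(q)$ be the largest $t$ with $\delta_t\ge q$, or $0$ if there is none. By continuity, $\delta_{t(q)}=\min(q,\delta_0)$. The thresholds $t_1=t(k/m)$ and $t_2=t(k/m+2\epsilon)$ do not depend on the calibration data. So, with probability at least $1-\alpha$,
$$
\hat\delta_{t_1}<\delta_{t_1}+\epsilon\qquad\text{and}\qquad\hat\delta_{t_2}>\delta_{t_2}-\epsilon.
$$
The first inequality gives $t_1\notin\mathcal T$. The second gives $t_2\in\mathcal T$ unless $t_2=0$. Since $\mathcal T$ is empty or equal to $[0,\hat t\,]$, we get $t_2\le\hat t\le t_1$, and therefore
$$
\min(k,m\delta_0)\le Q(\pi_{\hat t})\le k+2m\epsilon.
$$
If the target is infeasible, then $t_1=0$, so $\mathcal T=\emptyset$. This proves (ii), (iii) and the gap in (iv). Finally, if $f$ is monotone and $Q(\pi)\ge k+2m\epsilon$, the threshold $t$ from Proposition 4 satisfies $t\le t_2\le\hat t$. Hence $L(\pi_{\hat t})\le L(\pi)$. $\blacksquare$
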